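# Efficient Evaluation of the Cosine Density Estimator on Spheres to Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cosine estimator $f_n$ of Eğecioğlu and Srinivasan estimates a density on the sphere $S^d$ from $n$ observations by means of a weight function of degree $m$. Their scheme evaluates $f_n$ at the observations in $O(m^{d+1}n)$ arithmetic operations. For fixed $d$ and i.i.d. observations with a bounded density, we compute these values to within $2^{-p}$ times the peak of the weight function in an expected number
$$O\big((n+R)(\log m+\log^{3d+6}p)\big),\qquad R=(m\min(m,p))^{d/2},$$
of operations. Thus, when $R\le n$, the work per point is logarithmic in $m$ and polylogarithmic in the number of correct digits. For $d\ge2$, earlier operation counts contain a power of $p$ or of $m$. The main tool is a quadratically convergent method for constructing a fast evaluation scheme on a perturbed multidimensional grid. We also show that, for evaluation at $n$ further random points by arithmetic operations and comparisons, the order $n\log m$ is optimal in an explicit range of $n$, $m$ and $p$.

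**Key words:** Probability density, directional data, fast summation, multipoint evaluation, Newton iteration, lower bound.

**AMS Subject Classifications:** 62G07, 65T50, 65Y20, 68W30, 68Q17.

## 1 Introduction

Kernel estimation of a probability density goes back to Rosenblatt [22] and Parzen [21]. Its theory for data on a sphere was developed by Hall, Watson and Cabrera [13], among others. In particle methods and in cross-validation, the estimate is needed at each of the $n$ observations, and direct summation takes $n^2$ kernel evaluations.

To lower this cost, Eğecioğlu and Srinivasan [8] introduced the estimator
$$f_n(x)=\frac1{nA_m}\sum_{i=1}^n k(x,X_i),\qquad k(x,y)=\Big(\frac{1+\langle x,y\rangle}{2}\Big)^m ,\tag{1}$$
where $x,X_i\in S^d\subset\mathbb R^{d+1}$ and $A_m=\int k(x,y)\,dy\asymp m^{-d/2}$. They proved that it is consistent when $m\to\infty$ with $m=o(n^2)$ on $S^1$, or with $m=o(n)$ on $S^2$. Their Theorems 5 and 6 evaluate it at the observations in $O(m^{d+1}n)$ operations for $d=1,2$, and at each later point in $O(m^{d+1})$ operations. They note the same count for general $d$. For the choice $m\asymp n^{1/3}$ that they recommend on $S^2$, the total is again of order $n^2$.

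Two families of methods reduce this cost. The first is exact multipoint evaluation of polynomials. In one variable it takes $O(N\log^2N)$ operations for $N$ coefficients and $N$ points [4]. In two variables of equal degree, the method of Nüsken and Ziegler [19] takes $O(N^{1.313})$ operations, and that of Neiger, Salvy, Schost and Villard [18] takes $O(N^{1.229})$ for generic points. See also [15]. Van der Hoeven and Lecerf [14] obtain a quasi-linear cost for generic points, provided that an expensive precomputation on the points is not counted.

The second family computes to a prescribed accuracy $2^{-p}$. It includes the fast Gauss transform [12], non-equispaced Fourier transforms [1, 7], and fast summation on the sphere [17]. These spend about $p^d$ operations per point. Applying the exact algorithms above to their local expansions lowers the exponent, but leaves a power of $p$. A count polylogarithmic in $p$ is known for problems in one complex variable [20], so our interest is in $d\ge2$. In the bit model, Ghosh, Harsha, Herdade, Kumar and Saptharishi [11] extend the modular technique of Kedlaya and Umans [16] to numerical evaluation at arbitrary points, with an overhead of the form $N^{o(1)}$. Estimators designed for cheap evaluation are also studied in [10, 24].

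We show that the overhead can be made polylogarithmic for a random sample. Put
$$q=\min(m,p),\qquad R=(mq)^{d/2}.$$
If the observations are i.i.d. with density at most $M$, then all the values $f_n(X_i)$ can be found to within $2^{-p}/A_m$ in an expected number
$$O\big((Mn+R)(\log m+\log^{3d+6}p)\big)\tag{2}$$
of operations, with all precomputation on the points included. For example, on $S^2$ with $m\asymp n^{1/3}$ and fixed $M$, the cost is $O(n\log n+n\log^{12}p)$ for every $p$.

Several ingredients are borrowed. We reduce polynomials along a tree of point sets, as in [4, 14]. The perturbation estimate of Lemma 1 is the classical one of Duffin and Eachus [6]. Interpolation of a kernel in both arguments is familiar from [9]. Our refinement step is modelled on the iteration of Schulz [23], and Newton iteration started at roots of unity appears in the work of Andrews, Kumar and Rai [2] on modular composition. The new step is to build the tree with polylogarithmic work per point. We refine an interpolation operator by means of itself, and let the degrees of the interpolants grow slightly each time the accuracy doubles.

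Section 2 treats polynomials on a torus (Theorem 1). Section 3 expands the weight function locally on $S^d$, and Section 4 proves (2) (Theorem 2). Section 5 bounds the word length needed (Theorem 3). Section 6 gives the lower bound (Theorem 4). Sections 7 and 8 contain a discussion and conclusions.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. The factor $1/A_m$ and the roots of unity used in fast Fourier transforms (FFTs) are taken as given. Implied constants depend only on $d$. We use two standard facts from [5]:

- Two polynomials of degree less than $b$ in each of $d$ variables can be multiplied in $O(b^d\log 2b)$ operations.
- A linear straight-line program for a matrix yields one for its transpose, of the same length up to a constant factor and the dimensions of the matrix.

## 2 Evaluation on a perturbed grid

Let $V_b$ be the space of complex polynomials of degree less than $b$ in each of $d$ variables. We write $\|F\|$ and $\|F\|_2$ for the $\ell^1$ and $\ell^2$ norms of the coefficients of $F$, and $|v|$ for the maximum norm of a vector. Note that $\|FG\|\le\|F\|\,\|G\|$, and that $|F(z)|\le\|F\|$ on the torus $\mathbb T^d=\{z:|z_1|=\dots=|z_d|=1\}$.

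Fix integers $1\le D<P$, and put $L=\log_2P$ and $T=\lceil L\rceil$. Let $K$ be the least power of 2 with $K\ge2(T+1)$, and let $N=K^r$ be the least power of $K$ exceeding $D$. Define
$$\Gamma=4N^{2d},\qquad \Lambda=\Gamma^r,\qquad \sigma_\ell=\Lambda^{4\ell}\,16^{-2^T}\quad(0\le\ell\le r).$$
Then $N\le KD$, the numbers $K$, $r$ and $\log N$ are $O(L)$, and $\log\Lambda=O(L^2)$. Since $16^{-2^T}\le2^{-4P}$, there is a constant $P_0=P_0(d)$ such that
$$\sigma_r\le2^{-P}\le 1/64\qquad\text{for }P\ge P_0.\tag{3}$$
We assume $P\ge P_0$ from now on.

Let $I=(\mathbb Z/N\mathbb Z)^d$. For a fixed shift $\tau$, consider grid points and nodes in $\mathbb T^d$ given coordinatewise by
$$\omega_a=e^{2\pi i(a+\tau)/N},\qquad z_a=\omega_a\,e^{2\pi i\delta_a/N},\qquad \delta_a\in\mathbb R^d,\quad|\delta_a|\le\frac1{16d}\qquad(a\in I).\tag{4}$$
A *block* of level $\ell$ is a coset $B$ of $(N/b)I$, where $b=K^\ell$. It has $b^d$ elements. For $\ell\ge1$ it is the union of $K^d$ blocks $B'$ of level $\ell-1$, its *children*, and we write $b'=b/K$. Set
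$$E_BF=(F(z_a))_{a\in B},\qquad U_BF=(F(\omega_a))_{a\in B},\qquad \|v\|_B^2=b^{-d}\sum_{a\in B}|v_a|^2 .$$

We first show that on $V_b$, evaluation at the nodes of $B$ is close to a Fourier transform.

**Lemma 1** *For $F\in V_b$ we have $\|U_BF\|_B=\|F\|_2$ and $\|E_BF-U_BF\|_B\le\frac12\|F\|_2$.*

**Proof** The points $\omega_a$, $a\in B$, form a rotated grid of $b$-th roots of unity, so the first assertion is Parseval's identity. Next,
$$z_a^\alpha-\omega_a^\alpha=\sum_{\nu\ne0}\frac{(2\pi i)^{\nu_1+\dots+\nu_d}}{\nu!}\;\delta_a^\nu\;\omega_a^\alpha\;(\alpha/N)^\nu ,$$
where $\nu$ runs over multi-indices. Each term is the matrix of $U_B$ multiplied on both sides by diagonal matrices, and $0\le\alpha_j/N\le1$. The norms of the terms therefore sum to at most $e^{2\pi d/(16d)}-1<1/2$. □

For every block we now construct two linear maps. The map $\tilde E_B:V_{4b}\to\mathbb C^B$ evaluates approximately, and $J_B:\mathbb C^B\to V_{2b}$ interpolates approximately. At level 0, $\tilde E_B$ is direct evaluation and $J_Bv$ is the constant $v$. At level $\ell\ge1$, suppose that the maps of the children are available.

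*Step A: evaluation.* For each child $B'$ and each $\nu\in\{0,\dots,2K-1\}^d$, precompute
$$H_{B',\nu}=J_{B'}\big((z_a^{2b'\nu})_{a\in B'}\big)\in V_{2b'} .$$
Given $F\in V_{4b}$, write $F=\sum_\nu z^{2b'\nu}F_\nu$ with $F_\nu\in V_{2b'}$. On $B'$ define
$$\tilde E_BF=\tilde E_{B'}\Big(\sum_\nu H_{B',\nu}F_\nu\Big).\tag{5}$$
The polynomial in parentheses lies in $V_{4b'}$, as required.

*Step B: rough separation of the children.* Let $1_{B'}\in\mathbb C^B$ be the indicator of a child. Start from $\chi=0$ and repeat
$$\chi\leftarrow\chi+U_B^{-1}(1_{B'}-\tilde E_B\chi)$$
a total of $T_0=\lceil\log_{3/2}(16\Lambda N^d)\rceil$ times. Here $U_B^{-1}$ takes values in $V_b$. Call the result $\chi^0_{B'}$.

*Step C: refinement.* For $t=0,1,\dots$, and simultaneously for all children, put
$$J^tv=\sum_{B'}\chi^t_{B'}\;J_{B'}(v|_{B'}),\qquad \chi^{t+1}_{B'}=\chi^t_{B'}+J^t\big(1_{B'}-\tilde E_B\chi^t_{B'}\big).\tag{6}$$
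Finally set $J_B=J^T$.

Each round of (6) raises the degrees by at most $2b'$. Hence $\chi^t_{B'}\in V_{b+2tb'}$, and $J^T$ takes values in $V_{b+2(T+1)b'}\subset V_{2b}$. This is the reason for the choice of $K$.

**Lemma 2** *For every block $B$ of level $\ell$, every $F\in V_{4b}$ and every $v\in\mathbb C^B$,*
$$|\tilde E_BF-E_BF|\le\sigma_\ell\|F\|,\qquad \|J_Bv\|\le\Gamma^\ell|v|,\qquad |E_BJ_Bv-v|\le\sigma_\ell|v| .$$

**Proof** The assertions are clear at level 0. Assume them at level $\ell-1$, and put $\sigma=\sigma_{\ell-1}$ and $\xi=\Lambda^2\sigma$. By (3), $\Lambda^2\xi=\sigma_\ell\le1/64$.

We have $\sum_\nu\|F_\nu\|=\|F\|$. So the polynomial in (5) has norm at most $\Lambda\|F\|$, and it differs from $F$ by at most $\sigma\|F\|$ at the nodes of $B'$. Therefore
$$|\tilde E_BF-E_BF|\le2\Lambda\sigma\|F\|.\tag{7}$$
This gives the first assertion. Since $8N^d\le\Lambda$, it also gives
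$$|\tilde E_B\chi-E_B\chi|\le\xi\qquad\text{whenever }\chi\in V_{4b},\ \|\chi\|\le4N^d.\tag{8}$$

Next consider Step B. On $V_b$ we have $\|F\|\le N^{d}\|F\|_2$. By Lemma 1 and (7),
$$\|\tilde E_BF-U_BF\|_B\le(\tfrac12+\xi)\|F\|_2\le\tfrac23\|F\|_2 .$$
Each round thus multiplies $\|1_{B'}-\tilde E_B\chi\|_B$ by at most $2/3$, and the increments of $\chi$ have $\ell^2$ norms at most $1,\frac23,\frac49,\dots$. It follows that
$$\|\chi^0_{B'}\|\le3N^d,\qquad |1_{B'}-\tilde E_B\chi^0_{B'}|\le N^d(2/3)^{T_0}\le\frac1{16\Lambda}.\tag{9}$$

For Step C, let $\eta_t=\max_{B'}|1_{B'}-E_B\chi^t_{B'}|$ and $y_t=\Lambda^{-1}16^{-2^t}$. Note that $y_{t+1}=\Lambda y_t^2$. We prove by induction on $t\le T$ that
$$\|\chi^t_{B'}\|\le4N^d,\qquad \eta_t\le y_t+2\xi.\tag{10}$$
The case $t=0$ follows from (8) and (9). Suppose that (10) holds up to $t$. Then
$$\|J^tv\|\le K^d\cdot4N^d\cdot\Gamma^{\ell-1}|v|\le\Gamma^\ell|v|.\tag{11}$$
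To estimate $(J^tv)(z_a)$, replace each $\chi^t_{B'}(z_a)$ by $1_{B'}(a)$. This changes the value by at most $K^d\eta_t\Gamma^{\ell-1}|v|$. What remains is the value at $z_a$ of the interpolant of the child containing $a$. Thus
$$|E_BJ^tv-v|\le(\sigma+\Lambda\eta_t)|v|.\tag{12}$$

Now take $v=1_{B'}-\tilde E_B\chi^t_{B'}$. By (8), $|v|\le\eta_t+\xi$. Moreover,
$$1_{B'}-E_B\chi^{t+1}_{B'}=(\tilde E_B-E_B)\chi^t_{B'}+(v-E_BJ^tv).$$
Consequently
$$\eta_{t+1}\le\xi+(\sigma+\Lambda\eta_t)(\eta_t+\xi)\le\xi+\Lambda(y_t+3\xi)^2\le y_{t+1}+\Big(1+\frac6{16}+\frac9{64}\Big)\xi\le y_{t+1}+2\xi .$$
By (11), round $j$ changes $\chi_{B'}$ by at most $\Lambda(y_j+3\xi)$ in norm. Since $T\le\Lambda$, these changes sum to at most $\frac18+3T\Lambda\xi<1$. Together with (9), this proves (10) for $t+1$.

At $t=T$, inequality (11) is the second assertion of the lemma. The third follows from (12), because
$$\sigma+\Lambda\eta_T\le\sigma+16^{-2^T}+2\Lambda^3\sigma\le(2+2\Lambda^3)\sigma\le\sigma_\ell .\qquad\square$$

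To pass to scattered nodes, let $\kappa$ be the least power of 2 with $\kappa\ge8d$. Divide $\mathbb T^d$ into $(\kappa N)^d$ congruent half-open *boxes*, centered at the points whose coordinates are $\kappa N$-th roots of unity.

**Theorem 1** *Let $P\ge P_0$ and $1\le D<P$. Suppose that points $\zeta_1,\zeta_2,\ldots\in\mathbb T^d$ are given, with at most $\lambda\ge1$ of them in each box. There is a matrix $Z$ with*
$$|Z_{j\alpha}-\zeta_j^\alpha|\le2^{-P}\qquad\text{for all }j\text{ and all }\alpha\in\{0,\dots,D\}^d,$$
*such that $Z$ or its transpose can be applied to a vector in $O(\lambda N^d\log^{2d+5}P)$ operations. This count includes all precomputation.*

**Proof** Find the box of each point by binary search, in $O(L)$ operations. The centers of the boxes form $\kappa^d$ shifted grids $(\omega_a)$. For each of these grids and each $j\le\lambda$, form a batch consisting of the $j$-th point of each of its boxes. Use the center of a box when it has no $j$-th point. Every batch satisfies (4), since $1/(2\kappa)\le1/(16d)$.

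Take the rows of $Z$ from the maps $\tilde E_I$ of the batches. Lemma 2, applied to $F=z^\alpha$, and (3) give the error bound.

It remains to count the work for one batch. At a block $B$, formula (5) uses $K^d(2K)^d$ products of polynomials in $V_{2b'}$. The first formula in (6) uses $K^d$ products of polynomials in $V_{2b}$. Either costs $O(K^db^dL)$, apart from the recursive calls. Summing over the levels, one application of $\tilde E_B$ or $J^t$ costs $O(b^dL^{d+2})$.

The map $U_B^{-1}$ is an FFT with a diagonal scaling. Since $T_0+T=O(L^2)$, Steps B and C cost $O(K^dL^2\cdot b^dL^{d+2})=O(b^dL^{2d+4})$. The polynomials $H_{B',\nu}$ cost $O(b^dL^{2d+2})$ in all. Summing over all blocks and levels gives $O(N^dL^{2d+5})$.

Once the $H_{B',\nu}$ are known, $\tilde E_I$ is a linear program, so it can be transposed. There are $O(\lambda)$ batches, and the theorem follows. □

## 3 Local expansion of the weight function on $S^d$

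Let $m,p\ge2$ be integers. Let $\rho$ be the largest power of 2 not exceeding $\rho_0\sqrt{q/m}$, where $\rho_0=\rho_0(d)$ is a sufficiently small constant. Partition $\mathbb R^{d+1}$ into dyadic cubes of side $\rho$, and keep the $O(\rho^{-d})$ cubes whose closures meet $S^d$.

Call an ordered pair $(Q,Q')$ of these cubes *near* if their distance is at most $3\sqrt{q/m}$. Each cube belongs to $O(1)$ near pairs. If $p\ge m$, every pair is near. Otherwise, for points $x\in Q$ and $y\in Q'$ of the sphere in a pair that is not near,
$$k(x,y)=\big(1-\tfrac14\|x-y\|_2^2\big)^m\le e^{-9p/4}\le2^{-p-2}.\tag{13}$$

Fix a near pair. For small $\rho_0$, each of $Q$ and $-Q'$ comes within distance $1/2$ of at most one of the $2d+2$ points $\pm e_j$. So one of these points is at distance at least $1/2$ from both cubes. After a signed permutation of the coordinates, we may assume that it is $e_{d+1}$. The stereographic projection and its inverse are
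$$\varphi(x)=\frac{(x_1,\dots,x_d)}{1-x_{d+1}},\qquad \psi(u)=\frac{(2u,\;u\cdot u-1)}{1+u\cdot u}.$$

For small $\rho_0$ we have $1-x_{d+1}\ge1/16$ on $Q$ and $-Q'$. Hence $\varphi$ is bounded and Lipschitz on both, with constants that depend only on $d$. Let $u_0$ and $v_0$ be the images under $\varphi$ of their centers. With $h=C_1\rho$ and a suitable $C_1=C_1(d)$, the local coordinates
$$s(x)=\frac{\varphi(x)-u_0}{h},\qquad t(y)=\frac{\varphi(-y)-v_0}{h}$$
map $Q$ and $Q'$ into $[-1,1]^d$. The chordal distance formula for $\psi$ gives
$$k(\psi(u),-\psi(v))=g(u)\,g(v)\,\|u-v\|_2^{2m},\qquad g(u)=(1+\|u\|_2^2)^{-m}.\tag{14}$$
Up to two diagonal factors, the weight function is therefore a convolution kernel.

With $u=u_0+hs$ and $v=v_0+ht$, we distinguish two cases.

- If $p\ge m$, let $\Phi(s,t)=\|u-v\|_2^{2m}$, $\gamma(x)=g(\varphi(x))$ and $\gamma'(y)=g(\varphi(-y))$.
- If $p<m$, let $\Phi(s,t)$ be the whole of (14), and let $\gamma=\gamma'=1$.

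In both cases $k(x,y)=\gamma(x)\gamma'(y)\Phi(s(x),t(y))$ and $0<\gamma,\gamma'\le1$. Also $|\Phi|\le2^{O(p)}$ on $[-1,1]^{2d}$.

Let $\mathcal I\Phi$ be the tensor product interpolant of $\Phi$ at the nodes $\tau_j=-1+2j/D$, $0\le j\le D$, in each of the $2d$ variables.

**Lemma 3** *There is an integer $D=O(q)$, the same for all near pairs, such that $|\Phi-\mathcal I\Phi|\le2^{-p-2}$ on $[-1,1]^{2d}$.*

**Proof** If $p\ge m$, take $D=2m$. The interpolation is then exact.

Suppose that $p<m$, and let the coordinates of $s$ and $t$ range over complex discs of radius $r_0=2^{2d+1}$ about 0. Choose points $x^*$ and $y^*$ of the sphere in the closures of $Q$ and $Q'$. Then $u$ and $v$ lie within $O(\rho)$ of the bounded real points $\varphi(x^*)$ and $\varphi(-y^*)$. For small $\rho_0$, the map $\psi$ is holomorphic there and has bounded derivative.

Hence $\Delta=\psi(u)+\psi(v)=x^*-y^*+O(\rho)$ has norm $O(\sqrt{p/m})$. The formula $\Phi=(1-\Delta\cdot\Delta/4)^m$ extends $\Phi$ holomorphically to the polydisc, and shows that $|\Phi|\le e^{C_2p}$ there. By Cauchy's estimates, $\Phi$ is within $O(e^{C_2p}r_0^{-D})$ on $[-1,1]^{2d}$ of a polynomial of degree at most $D$ in each variable.

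Let $l_j$ be the Lagrange polynomials of the nodes. Rescale the nodes to $0,\dots,D$. On the interval $[i,i+1]$ the numerator of $l_j$ is at most $(i+1)!\,(D-i)!\le D!$ in modulus, and its denominator has modulus $j!\,(D-j)!$. So $|l_j|\le\binom Dj$, and $\mathcal I$ has norm at most $2^{2dD}$. The interpolation error is thus $O(e^{C_2p}2^{-D})$. Take $D$ to be a large enough multiple of $p$. □

We now transfer the interpolant to the torus.

**Lemma 4** *For each near pair there are maps $z:Q\cap S^d\to\mathbb T^d$ and $z':Q'\cap S^d\to\mathbb T^d$, functions $\mu,\mu'$ of modulus at most 1, and a matrix $\Omega$ indexed by $\alpha,\beta\in\{0,\dots,D\}^d$, with the following properties.*

*(a) For all $x\in Q\cap S^d$ and $y\in Q'\cap S^d$,*
$$\Big|k(x,y)-\mu(x)\mu'(y)\sum_{\alpha,\beta}\Omega_{\alpha\beta}\,z(x)^\alpha z'(y)^\beta\Big|\le2^{-p-2}.$$

*(b) $\sum|\Omega_{\alpha\beta}|\le2^{C_3p}$, where $C_3=C_3(d)$.*

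*(c) Each of $z,z',\mu,\mu'$ can be evaluated in $O(\log m)$ operations. The matrix $\Omega$ can be applied to a vector in $O(q^d(\log m+\log^2p))$ operations.*

*(d) Under $z$ or $z'$, the preimage of a product of arcs of length $\theta$ has surface measure $O((\rho\theta)^d)$.*

**Proof** For real $s$, the number $z=(1+is)/(1-is)$ has modulus 1, and
$$s-\tau=\tfrac12(1-is)\,\big(i(1-z)-\tau(1+z)\big).$$
Consequently
$$l_j(s)=\Big(\frac{1-is}2\Big)^{D}c_j\prod_{l\ne j}\big(i(1-z)-\tau_l(1+z)\big),\qquad c_j=\frac{(-1)^{D-j}(D/2)^D}{j!\,(D-j)!}.\tag{15}$$
Let $G$ be the matrix whose $j$-th column holds the coefficients in $z$ of $c_j\prod_{l\ne j}(\cdots)$. Since $|c_j|\le D^D/D!\le e^D$, its columns have $\ell^1$ norm at most $(3e)^D$.

Define $z(x)$ by applying the above substitution to each coordinate of $s(x)$, and put
$$\mu(x)=\gamma(x)\prod_{j=1}^d\Big(\frac{1-is_j(x)}2\Big)^D .$$
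Define $z'$ and $\mu'$ in the same way from $t(y)$ and $\gamma'$. If $\Phi_0$ is the matrix of the values of $\Phi$ at the interpolation nodes, set
$$\Omega=G^{\otimes d}\,\Phi_0\,(G^{\otimes d})^{\mathsf T}.$$
Then (a) follows from Lemma 3 and (15). Part (b) follows from the bounds on $G$ and $\Phi$.

The first statement in (c) follows by repeated squaring. Applying $G$ means forming a linear combination of the products in (15). The subproduct tree of [4] does this in $O(D\log^2D)$ operations. So $G^{\otimes d}$ and its transpose cost $O(D^d\log^2D)$. By (14), $\Phi_0$ is a $d$-level Toeplitz matrix multiplied on both sides by diagonal matrices. Its $O(D^d)$ defining entries cost $O(\log m)$ each, and it is applied by one $d$-variate polynomial multiplication. This proves (c).

Finally, $s_j=\tan(\frac12\arg z_j)$ has derivative at most 1 with respect to $\arg z_j$ when $|s_j|\le1$. Also $u=u_0+hs$, and the Jacobian of $\psi$ is at most $2^d$. This gives (d). □

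## 4 Efficient computation of the density

Theorem 1 is efficient when the points are spread over the boxes. A sample from a bounded density has this property on average.

**Theorem 2** *Let $m,p\ge2$, $q=\min(m,p)$ and $R=(mq)^{d/2}$. Suppose that $X_1,\dots,X_n$ are i.i.d. on $S^d$ with density $f\le M$. There is a deterministic algorithm which, for every sample, computes*
$$f_n(X_1),\ f_n(X_2),\ \dots,\ f_n(X_n)$$
*with errors at most $2^{-p}/A_m$. Its expected number of operations is*
$$O\big((Mn+R)(\log m+\log^{3d+6}p)\big).$$
*The same bound covers evaluation at $n$ further i.i.d. points with density at most $M$. Afterwards, $f_n(x)$ can be computed to the same accuracy at any single $x\in S^d$ in $O(\log m+q^d)$ operations.*

**Proof** More generally, we compute the sums $\sum_iw_ik(x,X_i)$, for real weights $|w_i|\le1$, with error at most $n2^{-p}$. Choose an integer $P=O(p)$ with
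$$P\ge\max(P_0,\;D+1,\;(C_3+1)p+4).$$

List the cubes and the near pairs by dyadic subdivision, and locate each point by binary search. This takes $O((n+\rho^{-d})\log m)$ operations. For each near pair $(Q,Q')$, carry out three steps.

1. Apply the transposed matrix of Theorem 1, with nodes $z'(X_i)$ for $X_i\in Q'$, to the vector $(w_i\mu'(X_i))$.
2. Multiply the result by $\Omega$, and store it.
3. Apply the matrix of Theorem 1, with nodes $z(x)$ for the evaluation points $x\in Q$, and multiply by $\mu(x)$.

For each $x$, add the contributions of its near pairs and take the real part.

This procedure replaces each power $z^\alpha$ and $z'^\beta$ in Lemma 4(a) by a number within $2^{-P}$ of it. By Lemma 4(b), the double sum changes by at most $3\cdot2^{-P}2^{C_3p}\le2^{-p-2}$. Together with (13), this shows that every $k(x,X_i)$ is approximated to within $2^{-p}$. The error bound follows.

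To bound the cost, fix a near pair and one of Steps 1 and 3. By Lemma 4(d), the number of nodes in a given box is binomial with mean at most $\bar\lambda=O(Mn\rho^d/N^d)$. Its exponential has mean at most $e^{(e-1)\bar\lambda}$. By Jensen's inequality, the largest of these numbers, $\lambda$, satisfies
$$E\lambda\le\ln Ee^{\lambda}\le(e-1)\bar\lambda+d\ln(\kappa N).$$
By Theorem 1, the expected cost of the step is $O((Mn\rho^d+N^dL)L^{2d+5})$, where $L=O(\log p)$.

There are $O(\rho^{-d})$ near pairs, $\rho^{-d}\asymp(m/q)^{d/2}$, and $N=O(qL)$. So Steps 1 and 3 cost
$$O\big((Mn+RL^{d+1})L^{2d+5}\big)$$
in expectation. By Lemma 4(c), the remaining work is $O(n\log m+R(\log m+\log^2p))$. Since $M\ge1/|S^d|$, this proves the stated bound. The argument uses no independence between the observations and the evaluation points, so it covers both choices of evaluation points.

For a single later point, locate its cube and evaluate the $O(1)$ stored polynomials by Horner's rule. The same error estimate applies. □

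**Remark** Since $f_n(X_i)\ge1/(nA_m)$, the relative error at the observations is at most $n2^{-p}$. The gradient of $k(x,y)$ along the sphere is
$$\frac m2\Big(\frac{1+\langle x,y\rangle}2\Big)^{m-1}\big(y-\langle x,y\rangle x\big).$$
For $m\ge3$, therefore, $d+1$ weighted sums give $\nabla f_n$ with error $O(m2^{-p}/A_m)$ within the same operation count.

## 5 Word length

An operation count could conceal the use of extremely long numbers. We show that the main body of the algorithm does not need them.

**Theorem 3** *Suppose that the points have been sorted into cubes and boxes. Suppose also that the weights, the values of $z,z',\mu,\mu'$, the roots of unity, and the tables defining $\Omega$, scaled as in the proof, are supplied to $W$ binary places. For a suitable $W=O(p\log^{c}(np))$, with $c=c(d)$, the rest of the computation at the $n$ evaluation points can be done in fixed point arithmetic with $W$ places on each side of the binary point. Each sum then changes by at most $2^{-p}$.*

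**Proof** We first make all the tables of size $2^{O(p)}$. The tables for $G$ already have this size. So do those for $\Phi_0$ when $p\ge c_0m$, where $c_0>0$ is a small constant.

If $p<c_0m$, the points of a near pair are close together. Then (14) shows that $\|u_0-v_0+hw\|_2\ge1/2$ for $w\in[-2,2]^d$. Hence $\ln\|u_0-v_0+hw\|_2^{2m}$ has second derivatives $O(mh^2)=O(p)$ in $w$. It therefore differs by $O(p)$ from the affine function that agrees with it at $0$ and at the points $2e_j/D$.

Divide the Toeplitz entries by the exponential of this affine function. On the grid the divisor is a geometric progression in each index, so it can be absorbed into the two diagonal matrices. The new Toeplitz entries lie between $2^{-O(p)}$ and $2^{O(p)}$. Since $|\Phi|\le1$, the product of any two entries, one from each diagonal matrix, is at most $2^{O(p)}$. After a constant factor is moved from one matrix to the other, all their entries are at most $2^{O(p)}$.

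The remaining computation uses only additions, subtractions and multiplications. Each application of $\tilde E_B$, $J^t$, $U_B^{-1}$ or $\Omega$ is a linear program of depth $(\log 2p)^{O(1)}$. The same holds for the transposes, with sums arranged in binary trees. The constants in these programs are at most $2^{O(p)}$, by Lemma 2 and the scaling above. By (10), the inputs to these programs during the precomputation are also at most $2^{O(p)}$.

The precomputation uses $O(r(T_0+T))$ such programs in sequence. The main pass uses $O(1)$ of them, and a sum over $O(n)$ batches. So the whole computation has depth $\Delta=O(\log^{c'}(np))$, and all exact values are at most $2^S$ with $S=O(p\log^{c'}(np))$, for some $c'=c'(d)$.

Suppose that the operands at some depth have errors at most $\epsilon$, where $2^{-W}\le\epsilon\le1$. The rounded result then has error at most $2^{S+1}\epsilon+\epsilon^2+2^{-W}\le2^{S+2}\epsilon$. By induction on the depth, $W=p+(S+2)(\Delta+1)$ suffices. □

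## 6 A lower bound

An algorithm in our model unfolds into an algebraic computation tree. We use the following result of Ben-Or [3]: the inputs in $\mathbb R^N$ that follow a given path of length $t$ in such a tree form a set with at most $C^{N+t}$ connected components, where $C$ is an absolute constant.

**Theorem 4** *Suppose that $m\ge m_0(d)$, $n\ge m^{d/2}\log^2m$, and $2^{-p}/A_m\le1/(10|S^d|)$. There is a smooth density $f\le2/|S^d|$, depending on $m$, with the following property. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be i.i.d. with density $f$. Then every algebraic computation tree that always finds $f_n(Y_1),\dots,f_n(Y_n)$ to within $2^{-p}/A_m$ performs $\Omega(n\log m)$ operations in expectation.*

**Proof** Put $f_0=1/|S^d|$, $b=\lceil m^{1/4}\rceil$ and $f(x)=f_0(1+\frac12\sin\pi bx_1)$.

We first compare $f_n$ with $f$. The density is $O(b)$-Lipschitz, and $k(x,y)\le e^{-m\|x-y\|_2^2/4}$. Hence $\sup|Ef_n-f|=O(bm^{-1/2})=o(1)$. At a fixed $x$, Bernstein's inequality gives
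$$P\big(|f_n(x)-Ef_n(x)|>f_0/20\big)\le2e^{-cnA_m}\le2e^{-c'\log^2m}.$$
Both $f_n$ and $Ef_n$ are $(m/A_m)$-Lipschitz. A union bound over a net of $m^{O(1)}$ points now shows that, for large $m$, we have $\sup|f_n-f|\le f_0/4$ with probability at least $1/2$.

Fix a sample with this property. The $j$-th output exceeds $f_0$ whenever $Y_j$ is a maximum point of $f$, and it is below $f_0$ whenever $Y_j$ is a minimum point. Append to the tree $n$ comparisons of the outputs with $f_0$, and $O(n)$ steps verifying that the $Y_j$ lie on the sphere.

By Ben-Or's bound, the inputs on which the original tree stops within $t$ steps split into at most $C^{t+n}$ connected sets, each following a single path. Here $C$ depends only on $d$. On such a set, each $Y_j$ avoids either all the maxima or all the minima of $f$. Its first coordinate therefore stays in an interval of length at most $2/b$. The corresponding zone of the sphere has probability $O(b^{-1/2})$.

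It follows that the conditional probability of stopping within $t$ steps is at most $C^{t+n}b^{-n/2}$, for a larger $C$. This is at most $1/2$ when $t=\lfloor c''n\log m\rfloor$, with $c''$ small and $m$ large. The expected cost is thus at least $t/4$. □

**Remark** The condition on $p$ in Theorem 4 reads $p\ge\frac d2\log_2m+O(1)$. If in addition $R\le n$ and $\log^{3d+6}p\le\log m$, then Theorems 2 and 4 match. In that range, over densities bounded by $2/|S^d|$, evaluation at $n$ further points has expected complexity $\Theta(n\log m)$.

## 7 Discussion

The scheme of [8] is exact, whereas ours works to a prescribed accuracy. However, $R\le m^d$ for every $p$. So when $m^d\le n$ and $M$ is fixed, an error of $\epsilon$ times the peak of the weight function costs $O(\log m+(\log\log\frac1\epsilon)^{3d+6})$ operations per point, however small $\epsilon$ is. For larger $m$ the same holds as long as $mp\le n^{2/d}$. Up to the factor $p$, this condition is the limit $m=o(n^{2/d})$ that appears in the consistency theorems of [8].

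The gain over earlier fast summation methods lies in the dependence on the accuracy. If $p=O(\log n)$ and $m$ is a fixed power of $n$ below that limit, piecewise interpolation of bounded degree on a fine grid is already efficient, and it is far simpler. Our constants are large, and no numerical experiments are reported.

The error bound holds for every configuration of points, but the operation count relies on their being spread over the boxes. We have not proved a polylogarithmic overhead for arbitrary configurations. The lower bound concerns evaluation at further points, and it does not cover models in which rounding to an integer has unit cost.

## 8 Conclusions

For an i.i.d. sample with bounded density on a sphere of fixed dimension, and for $R\le n$, the factor $m^{d+1}$ in the cost of the cosine estimator can be replaced in expectation by $\log m+\log^{3d+6}p$ when $p$ binary digits are wanted. The term $\log m$ is necessary in the setting of Theorem 4. It remains to determine the best power of $\log p$, and whether a bound of this kind holds for worst-case point sets.

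## References

[1] Anderson C. and Dahleh M.D. *Rapid computation of the discrete Fourier transform*, SIAM J. Sci. Comput., 17 (1996) pp. 913–919.

[2] Andrews R., Kumar M. and Rai S.S. *Modular composition & polynomial GCD in the border of small, shallow circuits*, arXiv:2511.05035, 2025.

[3] Ben-Or M. *Lower bounds for algebraic computation trees*, Proc. 15th ACM STOC (1983) pp. 80–86.

[4] Borodin A. and Moenck R. *Fast modular transforms*, J. Comput. System Sci., 8 (1974) pp. 366–386.

[5] Bürgisser P., Clausen M. and Shokrollahi M.A. *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[6] Duffin R.J. and Eachus J.J. *Some notes on an expansion theorem of Paley and Wiener*, Bull. Amer. Math. Soc., 48 (1942) pp. 850–855.

[7] Dutt A. and Rokhlin V. *Fast Fourier transforms for nonequispaced data*, SIAM J. Sci. Comput., 14 (1993) pp. 1368–1393.

[8] Eğecioğlu Ö. and Srinivasan A. *Efficient non-parametric estimation of probability density functions*, Department of Computer Science, University of California, Santa Barbara.

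[9] Fong W. and Darve E. *The black-box fast multipole method*, J. Comput. Phys., 228 (2009) pp. 8712–8725.

[10] Georgiadis A.G. and Percival A.P. *Rate-optimal and computationally efficient nonparametric estimation on the circle and the sphere*, arXiv:2511.13664, 2025.

[11] Ghosh S., Harsha P., Herdade S., Kumar M. and Saptharishi R. *Fast numerical multivariate multipoint evaluation*, arXiv:2304.01191, 2023.

[12] Greengard L. and Strain J. *The fast Gauss transform*, SIAM J. Sci. Statist. Comput., 12 (1991) pp. 79–94.

[13] Hall P., Watson G.S. and Cabrera J. *Kernel density estimation with spherical data*, Biometrika, 74 (1987) pp. 751–762.

[14] van der Hoeven J. and Lecerf G. *Fast amortized multi-point evaluation*, J. Complexity, 67 (2021) 101574.

[15] van der Hoeven J. and Lecerf G. *Faster multi-point evaluation over any field*, Appl. Algebra Engrg. Comm. Comput., published online, 2025.

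[16] Kedlaya K.S. and Umans C. *Fast polynomial factorization and modular composition*, SIAM J. Comput., 40 (2011) pp. 1767–1802.

[17] Keiner J., Kunis S. and Potts D. *Fast summation of radial functions on the sphere*, Computing, 78 (2006) pp. 1–15.

[18] Neiger V., Salvy B., Schost É. and Villard G. *Faster modular composition using two relation matrices*, Proc. ISSAC 2026, arXiv:2601.17422.

[19] Nüsken M. and Ziegler M. *Fast multipoint evaluation of bivariate polynomials*, Proc. ESA 2004, arXiv:cs/0403022.

[20] Pan V.Y., Reif J.H. and Tate S.R. *The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms*, Proc. 33rd IEEE FOCS (1992) pp. 703–713.

[21] Parzen E. *On estimation of a probability density function and mode*, Ann. Math. Statist., 33 (1962) pp. 1065–1076.

[22] Rosenblatt M. *Remarks on some nonparametric estimates of a density function*, Ann. Math. Statist., 27 (1956) pp. 832–837.

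[23] Schulz G. *Iterative Berechnung der reziproken Matrix*, Z. Angew. Math. Mech., 13 (1933) pp. 57–59.

[24] Turner P., Liu J. and Rigollet P. *Efficient interpolation of density estimators*, arXiv:2011.04922, 2020.
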